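# On the Best Attainable Performance for High-Dimensional, Sparse Binary Data under Isotropic Gaussian Models

Claude

*Autonomous unpublished manuscript*

We ask how accurately a distribution on the $m$-dimensional binary cube can be estimated when the sample size $n$ is only polynomial in $m$. The log cell probabilities are modelled as an isotropic Gaussian field with covariance function $m\xi$, where $\xi$ is a convex power series containing all terms of high order. Kullback–Leibler loss is averaged over the field and the sample. Under a noncriticality condition on $\xi$, we prove that the minimum risk for $m^{k-1}\ll n\ll m^k$ is asymptotic to $m/2$ times the $k$th Taylor remainder of $\xi(1)$ about a point $q$. This point is the top of the support of the Parisi measure of $\xi$. We verify the condition at every degree of roughness for a family of exponential covariances, and give upper and lower bounds when it fails. Under the same assumptions, likelihood cross-validation makes Aitchison and Aitken's estimator first-order optimal among monotone kernel estimators, but its risk per dimension has the same limit for all diverging, subexponential $n$.

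AMS subject classifications: 62G05, 62H17, 82B44.

Key words and phrases: binary data, cross-validation, isotropy, kernel estimator, Kullback–Leibler loss, Parisi measure, sparseness.

## 1. INTRODUCTION

A sample of $n$ binary vectors of length $m$ usually leaves almost all of the $2^m$ cells empty. Aitchison and Aitken [1], who introduced kernel smoothing for such data, had 17 variables and about 40 observations. One would like to know how much can be learned about a distribution from so few data, and how much of that is captured by a kernel estimator.

Grund and Hall [18] argued that a theory for this problem must let $m$ grow with $n$. They described the joint effect of dimension, sparseness and smoothness on the squared error of the kernel estimator. However, the hypotheses of their formulae for optimal risk force $n\geqslant 2^{m-o(m)}$, and their comparison is with the cell frequency estimator. In this paper we treat polynomial sample sizes and optimise over all estimators.

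We start from their notion of isotropy, according to which the relationship between two cell probabilities is governed by the separation of the cells. We express it by taking the log probabilities to be a Gaussian field with covariance $m\xi(1-2d/m)$ at Hamming distance $d$. Neighbouring probabilities then differ by factors of order one. The function $\xi$ is a convex power series whose high-order coefficients are all positive. An estimator $\hat p$ is judged by its mean Kullback–Leibler loss,

$$MKL(\hat p)=E\sum_x p(x)\log\{p(x)/\hat p(x)\},$$

where the expectation is over both $p$ and the sample.

Our main result is that, for noncritical $\xi$ and $m^{k-1}\ll n\ll m^k$,

$$\inf_{\hat p}MKL(\hat p)\sim\frac m2\Big\{\xi(1)-\sum_{i=0}^k\frac{\xi^{(i)}(q)}{i!}(1-q)^i\Big\}.\tag{1.1}$$

The number $q\in[0,1)$ depends only on $\xi$. It has a statistical meaning: likelihood cross-validation selects a smoothing parameter that converges to $\frac12(1-q)$. The minimum risk per dimension thus falls by a definite amount each time $n$ passes a power of $m$. Monotone kernel estimators obtain none of these reductions.

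Section 2 defines the model, $q$ and noncriticality, and states (1.1). It also shows that the minimum is attained, to first order, without knowledge of $\xi$. Section 3 treats kernel estimators. Section 4 gives an elementary sufficient condition for noncriticality, which holds for $\xi(s)=\delta^2(e^{cs}-1)$ whenever $\delta>0$ and $0<c\leqslant1$. The Appendix contains the proofs.

Gaussian models for log densities go back to Leonard [20]. Ours is the mixed $p$-spin model of spin glass theory, and we rely on the results for it collected by Talagrand [24] and Panchenko [21]. Polynomial upper bounds on the sample size needed to learn spin glasses are known at high temperature [2], and for interactions of bounded order also at low temperature [12]. They do not identify the risk. Bachschmid-Romano and Opper [7] used nonrigorous methods to compute errors of estimated pairwise interactions outside the spin glass phase. To our knowledge, the first-order Kullback–Leibler risk has not previously been determined in this model. Our result includes the spin glass phase.

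The closest analogue of (1.1) is the staircase risk found by Ghorbani *et al.* [17] for kernel regression on the sphere. Biau [9] obtained minimax rates, up to constants, for regression on the cube. Both assume a uniform design, whereas here the data lie on an exponentially small part of the cube that is determined by the unknown field. Raginsky *et al.* [23] studied binary density estimation under squared error. Biroli and Mézard [10] analysed Euclidean kernel estimators at exponential sample sizes and emphasised the dominant role of the nearest observation. We use that idea in Section 3.

## 2. PROPERTIES OF MEAN KULLBACK–LEIBLER LOSS

### 2.1. *Summary*

Subsection 2.2 specifies the model. Subsection 2.3 recalls the variational problem that defines $q$. Subsection 2.4 gives the minimum risk and an adaptive estimator.

### 2.2. *Models for Cell Probabilities*

Label the cells by $\mathscr I=\{-1,1\}^m$. Give $\mathbb R^m$ the inner product $\langle x,y\rangle=m^{-1}\sum x_iy_i$, with norm $\|\cdot\|$. Cells are then unit vectors, and their Hamming distance is $d(x,y)=\frac12m(1-\langle x,y\rangle)$.

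Fix $\xi(s)=\sum_{j\geqslant1}b_js^j$. Let $H$ be a centred Gaussian field on $\mathscr I$, and define $p$ by

$$E\{H(x)H(y)\}=m\,\xi(\langle x,y\rangle),\qquad p(x)=Z^{-1}e^{H(x)},\qquad Z=\sum_xe^{H(x)}.\tag{2.1}$$

Given $p$, the observations $X_1,\dots,X_n$ are independent with distribution $p$. The following conditions are assumed throughout.

(a) Each $b_j\geqslant0$, $\sum2^jb_j<\infty$, and $b_j>0$ for all sufficiently large $j$.

(b) The function $\xi$ is convex on $[-1,1]$.

For adjacent cells, the variance of $\log\{p(x)/p(y)\}$ tends to $4\xi'(1)$. In a family $\xi=\delta^2\xi_0$, therefore, $\delta^{-1}$ measures smoothness, as it does in [18].

### 2.3. *Definition of the Order Parameter*

Let $\gamma$ be a distribution function on $[0,1]$, or any nonnegative step function. Let $\Phi_\gamma(t,x)$ solve Parisi's equation

$$\Phi_t+\tfrac12\xi''(t)\{\Phi_{xx}+\gamma(t)\Phi_x^2\}=0,\qquad\Phi(1,x)=\log(2\cosh x).\tag{2.2}$$

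With $U_0$ normal $N(0,b_1)$, put

$$\mathscr P(\gamma)=E\Phi_\gamma(0,U_0)-\tfrac12\int_0^1t\xi''(t)\gamma(t)\,dt.$$

Among distribution functions, $\mathscr P$ has a unique minimiser $\gamma_*$ [6; 21, Section 3.7]. The corresponding measure $\zeta$ is the Parisi measure. Define

$$q=\max\operatorname{supp}\zeta.$$

For a Brownian motion $B$ independent of $U_0$, let

$$dU_t=\xi''(t)\gamma(t)u_t\,dt+\xi''(t)^{1/2}dB_t,\qquad u_t=\partial_x\Phi_\gamma(t,U_t).\tag{2.3}$$

We take $\gamma=\gamma_*$ in (2.3) unless otherwise stated. Set

$$G(r)=\int_q^r\xi''(t)(t-Eu_t^2)\,dt,\qquad0\leqslant r\leqslant1.$$

Optimality of $\gamma_*$ implies that $G\geqslant0$, with equality on the support of $\zeta$. Let $\bar q$ be the largest zero of $G$. Then $q\leqslant\bar q<1$; see (F3) in the Appendix. We call $\xi$ *noncritical* if $\bar q=q$. This says that moving mass of $\zeta$ to any point above $q$ increases $\mathscr P$ to first order.

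### 2.4. *Properties of the Minimum Risk*

Let $R_n=\inf MKL(\hat p)$, the infimum being over all probability distributions $\hat p$ computed from $X_1,\dots,X_n$. For $0\leqslant s\leqslant 1$ put

$$\Lambda_k(s)=\xi(1)-\sum_{i=0}^k\frac{\xi^{(i)}(s)}{i!}(1-s)^i=\sum_jb_j\,P\{\mathrm{Bin}(j,1-s)>k\}.\tag{2.4}$$

This function is continuous, decreasing, and positive on $[0,1)$.

**THEOREM 2.1.** *Assume* (a) *and* (b). *Fix an integer $k\geqslant1$ and let $m\to\infty$.*

(I) *If $n/m^{k-1}\to\infty$, then $\limsup m^{-1}R_n\leqslant\frac12\Lambda_k(q)$.*

(II) *If $n/m^k\to0$, then $\liminf m^{-1}R_n\geqslant\frac12\Lambda_k(\bar q)>0$.*

*In particular, if $\xi$ is noncritical and both conditions on $n$ hold, then $R_n\sim\frac12m\Lambda_k(q)$.*

The infimum $R_n$ is attained by the posterior mean of $p$, which depends on $\xi$. To remove this dependence, list as $\xi_1,\xi_2,\dots$ the polynomials with nonnegative rational coefficients and no constant term. Form a prior by using $\xi_i$ in (2.1) with probability $2^{-i}$. Let $\check p$ be the average, over $0\leqslant j<n$, of the resulting posterior means of $p$ given $X_1,\dots,X_j$. The averaging device is Barron's; see [25].

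**THEOREM 2.2.** *For every $\xi$ satisfying* (a) *and* (b), *and every fixed $k\geqslant1$, if $n/m^{k-1}\to\infty$ then*

$$\limsup m^{-1}MKL(\check p)\leqslant\tfrac12\Lambda_k(q).$$

*Hence $MKL(\check p)/R_n\to1$ if, in addition, $\xi$ is noncritical and $n/m^k\to0$.*

*Remark* 2.1. The formula may be pictured as follows. The data fall into clusters whose centres have squared norm $q$, and a bounded number of observations locates the main centres approximately. Around a centre, the Taylor term of $H$ of degree $i$ has about $m^i$ coefficients and variance $m\xi^{(i)}(q)(1-q)^i/i!$. Each observation carries information of order $m$, so this term is learned when $n$ passes $m^{i-1}$. The risk is half the variance of the terms not yet learned.

*Remark* 2.2. If $\xi''(1)<1$, then $\xi$ is noncritical, $\zeta$ is a point mass, and $q$ solves $q=E\tanh^2\{\xi'(q)^{1/2}N\}$ for a standard normal $N$. Indeed, $Eu_t^2$ then has derivative less than 1, so it has only one fixed point. For $k=1$, the limit $\frac12\Lambda_1(q)$ is the Onsager correction of spin glass theory; see [14].

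*Remark* 2.3. Since $\Lambda_k\to0$ as $k\to\infty$, Theorem 2.1 shows that $R_n=o(m)$ if and only if $\log n/\log m\to\infty$. Noncriticality is not needed for this conclusion.

*Remark* 2.4. These are first-order results for average risk. When $n$ is of exact order $m^k$, we only bracket the risk between adjacent levels. We make no claim that $\check p$ can be computed efficiently.

## 3. PROPERTIES OF LIKELIHOOD CROSS-VALIDATION

Aitchison and Aitken's estimator is

$$\hat p_\theta(x)=n^{-1}\sum_{j=1}^n\theta^{d(x,X_j)}(1-\theta)^{m-d(x,X_j)},\qquad0<\theta\leqslant\tfrac12.$$

Write $\hat p_{\theta,j}$ for the same estimator computed without $X_j$. Let $\hat\theta$ maximise $\prod_j\hat p_{\theta,j}(X_j)$ over $[m^{-1},\frac12]$.

More generally, a *monotone kernel estimator* is a convex combination of probability distributions $K_j\{d(x,X_j)\}$, $1\leqslant j\leqslant n$, in which each $K_j$ is nonincreasing. The weights and kernels may depend arbitrarily on the data and on $\xi$.

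Let $h(\theta)=-\theta\log\theta-(1-\theta)\log(1-\theta)$, and put

$$\theta_0=\tfrac12(1-q),\qquad\Omega=h(\theta_0)-Eh\{\tfrac12(1-u_q)\}.$$

**THEOREM 3.1.** *Assume* (a) *and* (b), *and that $\xi$ is noncritical. Let $m,n\to\infty$ with $\log n=o(m)$. Then $\Omega\geqslant\frac12q(1-q)$, and the following hold.*

(I) *Every sequence of monotone kernel estimators satisfies*

$$\liminf m^{-1}MKL(\hat p)\geqslant\tfrac12\Lambda_1(q)+\Omega.$$

(II) *We have $\hat\theta\to\theta_0$ in probability, and*

$$m^{-1}MKL(\hat p_{\hat\theta})\to\tfrac12\Lambda_1(q)+\Omega.$$

*Remark* 3.1. Among the regimes $m^{k-1}\ll n\ll m^k$, the cross-validated estimator is therefore fully efficient exactly when $k=1$ and $q=0$. The proof shows that it improves on the uniform distribution by $m\{\log2-h(\theta_0)\}+o(m)$. So whenever kernel smoothing gives a gain of order $m$ over the uniform distribution, it also exceeds the minimum risk by an amount of order $m$.

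## 4. DISCUSSION OF THE ISOTROPIC MODEL

The isotropic model in [18] averages ridge functions $f(\omega^{\mathrm T}x)$ over directions $\omega$. Model (2.1) describes the fluctuations of such an average, used on the logarithmic scale. Let the vectors $\omega_i$ have independent $N(0,m^{-1})$ entries, and suppose $Ef(N)=0$ and $Ef(N)^2<\infty$. As $M\to\infty$, the field $(m/M)^{1/2}\sum_{i\leqslant M}f(\omega_i^{\mathrm T}x)$ converges in law to $H$, with $b_j$ the square of the $j$th normalised Hermite coefficient of $f$.

Noncriticality can often be checked without finding $\zeta$.

**THEOREM 4.1.** *Assume* (a) *and* (b). *Then $(1-q)\xi''(q)\leqslant2$. Moreover, $\xi$ is noncritical if*

$$\xi'''(t)\leqslant\xi''(t)\max\{1,\tfrac12\xi''(t)\}\quad\text{at every }t\in[0,1]\text{ with }\xi''(t)\geqslant1.\tag{4.1}$$

**COROLLARY 4.1.** *Let $\xi=\delta^2\xi_0$, where $\xi_0$ satisfies* (a) *and* (b) *and $\delta>0$ is fixed. Formula* (1.1) *and the conclusions of Theorem* 3.1 *hold, in their respective ranges of $n$, in each of these cases:*

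(i) *$\delta$ is sufficiently small;*

(ii) *$\xi_0''(0)>0$ and $\delta$ is sufficiently large;*

(iii) *$\delta$ is arbitrary and $\xi_0'''\leqslant\xi_0''$ on $[0,1]$, as for $\xi_0(s)=e^{cs}-1$ with $0<c\leqslant1$.*

In each case (4.1) is immediate.

*Remark* 4.1. Suppose $\xi_0''(0)>0$. Theorem 4.1 gives $1-q=O(\delta^{-2})$, and hence

$$0<\Lambda_k(q)\leqslant\frac{\xi^{(k+1)}(1)}{(k+1)!}(1-q)^{k+1}=O\{\min(\delta^2,\delta^{-2k})\}.$$

The limiting risk is therefore not monotone in smoothness. Very rough distributions are easy to estimate because their mass gathers in tight clusters.

*Remark* 4.2. In case (ii), $\zeta$ is not a point mass for large $\delta$, so the corollary does reach the spin glass phase. Otherwise $U_q$ would be normal with variance $O(\delta^2)$, and the quantity $a(q)$ in the proof of Theorem 4.1 would exceed 1. For the zero-field pairwise model, which (a) excludes, Pei [22] has shown, building on work of Lopatto, that $G$ has no zeros off the support of $\zeta$.

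## APPENDIX

We write $X^n=(X_1,\dots,X_n)$, and $X$ for a further draw from $p$. Mutual information is denoted by $I(\cdot\,;\cdot)$, relative entropy by $KL$, and the identity operator by $\mathbf I$. Put $\chi(t)=t\xi'(t)-\xi(t)$.

We use the following known facts.

**(F1)** [21, Chapter 3, especially Section 3.7]. We have $m^{-1}E\log Z\to\mathscr P(\gamma_*)$. Condition (a) makes the model generic, so the law of $\langle X_1,X_2\rangle$ converges to $\zeta$. Also, every subsequential limit in law $(Q_{ij})$ of the array $(\langle X_i,X_j\rangle)$ satisfies the Ghirlanda–Guerra identities: given $(Q_{ij})_{i,j\leqslant l}$, the law of $Q_{1,l+1}$ is $l^{-1}(\zeta+\sum_{i=2}^l\delta_{Q_{1i}})$, where $\delta_s$ is the point mass at $s$.

**(F2)** [5]. If $\gamma=z$ on $[t,t')$, then

$$\Phi_\gamma(t,x)=z^{-1}\log E\exp\big[z\Phi_\gamma\big(t',x+\{\xi'(t')-\xi'(t)\}^{1/2}N\big)\big],\tag{A.1}$$

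read as an ordinary expectation when $z=0$. The function $\Phi_\gamma$ is even, convex and 1-Lipschitz in $x$. For distribution functions $\gamma$ we have $\partial_x^2\Phi_\gamma\leqslant1$, and weak convergence of $\gamma$ implies uniform convergence of $\Phi_\gamma$ and $\partial_x\Phi_\gamma$. By Gronwall's inequality the processes (2.3) then converge as well. We may therefore calculate with finitely supported approximations to $\zeta$ on $[0,q]$ and pass to the limit.

**(F3)** [13, Theorem 2]. The derivative of $\mathscr P$ at $\zeta$ towards a probability measure $\nu$ is $\frac12\int G\,d(\nu-\zeta)$. The cited formula holds at any measure for each fixed $U_0$, and we average it over $U_0$.

It follows that $\zeta$ is carried by the minimisers of $G$. Thus $G\geqslant G(q)=0$, with equality on $\operatorname{supp}\zeta$. Since $G'(1)>0$, we have $\bar q<1$. Every zero $t$ of $G$ satisfies $Eu_t^2=t$. For $t>0$ this is the equation $G'(t)=0$. For $t=0$, the inequality $Eu_0^2>0$ would make $G$ negative nearby.

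**(F4)** [11; 8, Chapter 5]. Let $\pi$ have density $e^{-F}$ on a Euclidean space, with $\nabla^2F\geqslant A$ for a constant positive definite $A$. The Brascamp–Lieb and Bakry–Émery inequalities state that

$$\operatorname{cov}(\pi)\leqslant\int(\nabla^2F)^{-1}d\pi,\qquad KL(\nu\,\|\,\pi)\leqslant\tfrac12\int\Big\|A^{-1/2}\nabla\log\frac{d\nu}{d\pi}\Big\|^2d\nu.$$

**(F5)** [19]. Let $W_t=t^{1/2}g+N$, where $g$ has finite second moment and $N$ is an independent standard normal vector. Then $I(g;W_t)=\frac12\int_0^tE\operatorname{tr}\operatorname{cov}(g\mid W_s)\,ds$.

Our first lemma describes how close observations come to one another. Its proof adapts standard spin glass arguments; compare [13; 24, Chapter 14].

**LEMMA A.1.** *Let $\eta>0$.*

(I) *For every integer $L$,*

$$\lim_{l\to\infty}\liminf_{m\to\infty}P\big(\langle X,X_i\rangle>q-\eta\text{ for at least }L\text{ indices }i\leqslant l\big)=1.$$

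(II) *There is $c>0$ such that $P(\langle X_1,X_2\rangle\geqslant\bar q+\eta)\leqslant e^{-cm}$ for all large $m$.*

*Proof.* (I) Decrease $\eta$ so that $q-\eta$ is not an atom of $\zeta$. In any limit array, (F1) shows that the $i$th event has conditional probability at least $i^{-1}\zeta((q-\eta,1])$ given the earlier ones. These bounds have a divergent sum. By the conditional Borel–Cantelli lemma, infinitely many of the events occur almost surely. This proves (I).

(II) Let $r\in[\bar q+\eta,1]$ be a possible inner product, and put $Z_r=\sum_{\langle x,y\rangle=r}e^{H(x)+H(y)}$. Let $\gamma$ be the distribution function of a finitely supported measure on $[0,q]$ with an atom at 0. For $0<\varepsilon\leqslant\frac12$, put $\gamma_\varepsilon=\gamma+\varepsilon1_{[q,r)}$. We first check the following case of the Guerra–Talagrand bound:

$$m^{-1}E\log Z_r\leqslant2\mathscr P(\gamma_\varepsilon).\tag{A.2}$$

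Write $\frac12\gamma_\varepsilon=z_i$ on $[t_i,t_{i+1})$, where $0=t_0<\dots<t_L=r$ and $0<z_0<\dots<z_{L-1}<1$. Let $(v_\alpha)_{\alpha\in\mathbb N^L}$ be the Ruelle cascade with parameters $z_i$, and let $\alpha\wedge\alpha'$ be the length of the common initial segment of $\alpha$ and $\alpha'$. Take independent centred Gaussian fields $A_0$, with covariance $\chi(t_{\alpha\wedge\alpha'})$, and $A_1,\dots,A_m$, with covariance $\xi'(t_{\alpha\wedge\alpha'})$. Define

$$f(s)=m^{-1}E\log\sum_\alpha\sum_{\langle x,y\rangle=r}v_\alpha\exp\Big[s^{1/2}\{H(x)+H(y)+2m^{1/2}A_0(\alpha)\}+(1-s)^{1/2}\sum_{i=1}^mA_i(\alpha)(x_i+y_i)\Big].$$

By (b), $\Delta(s,t)=\xi(s)-s\xi'(t)+\chi(t)$ is nonnegative, and it vanishes at $s=t$. Gaussian integration by parts expresses $f'(s)$ as $\Delta(1,r)+\Delta(r,r)$ minus an average of sums of nonnegative terms $\frac12\Delta(\cdot,t_{\alpha\wedge\alpha'})$. Hence

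$$f(1)-f(0)\leqslant\Delta(1,r)=\xi'(1)-\xi'(r)-\int_r^1t\xi''\,dt.$$

Logarithmic averages over the cascade are computed by the recursion $F_i=z_i^{-1}\log E_i\exp(z_iF_{i+1})$, in which $E_i$ integrates the Gaussian increments at level $i+1$ [21, Section 2.3]. Dropping the constraint on $(x,y)$ in $f(0)$ and comparing with (A.1), we obtain

$$f(1)=m^{-1}E\log Z_r+\int_0^rt\xi''\gamma_\varepsilon\,dt,\qquad f(0)\leqslant2E\Phi_{\gamma_\varepsilon}(0,U_0)-\xi'(1)+\xi'(r).$$

These relations give (A.2).

Next let $\Psi=\Phi_{\gamma_\varepsilon}-\Phi_\gamma$, which is bounded and vanishes at $t=1$. Along the process (2.3) for $\gamma$, Itô's formula gives

$$d\Psi(t,U_t)=-\tfrac12\xi''\{\gamma\Psi_x^2+\varepsilon1_{[q,r)}(u_t+\Psi_x)^2\}\,dt+(\xi'')^{1/2}\Psi_x\,dB_t.$$

The expression in braces is at most $2\Psi_x^2+(\varepsilon+2\varepsilon^2)1_{[q,r)}u_t^2$. Consequently

$$\exp\Big\{2\Psi(t,U_t)+(\varepsilon+2\varepsilon^2)\int_0^t1_{[q,r)}\xi''u_s^2\,ds\Big\}$$

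is a submartingale. Jensen's inequality and $|u_s|\leqslant1$ then yield

$$2E\Psi(0,U_0)\leqslant\varepsilon\int_q^r\xi''Eu_s^2\,ds+C\varepsilon^2,$$

where $C$ depends only on $\xi$. Substitute this into (A.2) and let $\gamma\to\gamma_*$, to get

$$m^{-1}E\log Z_r\leqslant2\mathscr P(\gamma_*)-\varepsilon G(r)+C\varepsilon^2.$$

The function $G$ is bounded away from zero on $[\bar q+\eta,1]$. Fixing $\varepsilon$ small and using (F1), we find $c'>0$ such that $E\log(Z_r/Z^2)\leqslant-c'm$ for large $m$, uniformly in $r$. Now $\log(Z_r/Z^2)$ is nonpositive, and is an $O(m^{1/2})$-Lipschitz function of independent standard normal variables. Gaussian concentration shows that $E(Z_r/Z^2)$ is exponentially small. Summing over at most $m+1$ values of $r$ proves (II). ∎

### *Proof of Theorem* 2.1

In the Hilbert space $\mathscr H=\bigoplus_{j\geqslant1}(\mathbb R^m)^{\otimes j}$, put $\phi(x)=(b_j^{1/2}x^{\otimes j})_{j\geqslant1}$. Then $\langle\phi(x),\phi(y)\rangle=\xi(\langle x,y\rangle)$. We may write $H(x)=m^{1/2}\langle g,\phi(x)\rangle$, where $g$ is standard normal in the finite-dimensional space $V$ spanned by $\phi(\mathscr I)$.

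Let $\bar\phi$ and $\Gamma$ be the mean and covariance operator of $\phi(X)$ given $g$. Differentiation in $g$ gives

$$\nabla\log p(x)=m^{1/2}\{\phi(x)-\bar\phi\},\qquad-\nabla^2\log p(x)=m\Gamma\geqslant0.\tag{A.3}$$

Since the posterior mean minimises $MKL$, we have $R_n=I(g;X_{n+1}\mid X^n)$. This sequence is nonincreasing and at most $m\log2$. By the chain rule,

$$I(g;X^{n_2})=\sum_{i<n_2}R_i\leqslant n_1m\log2+n_2R_{n_1}\qquad(n_1\leqslant n_2).\tag{A.4}$$

The proof has four parts. The first reduces the problem to approximating $\phi(X)$ by subspaces, and the others solve that approximation problem.

#### *Part* (i): *Information Inequalities*

We first prove that, for every $n$,

$$I(g;X^n)\geqslant\tfrac12E\log\det(\mathbf I+nm\Gamma).\tag{A.5}$$

This is a form of the reverse logarithmic Sobolev inequality of [4]. Take $W_s$ as in (F5), with noise independent of $(g,X^n)$. By (A.3), the negative log density of $g$ given $(X^n,W_s)$ has Hessian $(1+s)\mathbf I+nm\Gamma$. Hence (F4) and (F5) give

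$$\begin{aligned}I(g;X^n)&\geqslant I(W_t;X^n)=I(g;W_t)-I(g;W_t\mid X^n)\\&\geqslant\tfrac12\int_0^tE\operatorname{tr}\big[(1+s)^{-1}\mathbf I-\{(1+s)\mathbf I+nm\Gamma\}^{-1}\big]\,ds.\end{aligned}$$

Letting $t\to\infty$ proves (A.5).

For the opposite direction we use the logarithmic Sobolev inequality itself, in the spirit of [3]. Let $\mathscr L\subset\mathscr H$ be a subspace of dimension at most $d_0$, determined by $X^l$. We claim that, for $n\geqslant l$ and $t>0$,

$$R_n\leqslant\frac m2\Big[E\operatorname{dist}^2\{\phi(X),\mathscr L\}+\frac{\xi(1)}{1+t}\Big]+\frac{td_0}{2(n-l+1)}.\tag{A.6}$$

Projecting $\mathscr L$ into $V$ increases neither its dimension nor the distance, so assume $\mathscr L\subset V$. Let $\Pi$ be the orthogonal projection onto $\mathscr L$, and put $W=t^{1/2}\Pi g+N$, with independent standard normal noise in $V$. For $l\leqslant i\leqslant n$,

$$R_n\leqslant R_i\leqslant I(W;X_{i+1}\mid X^i)+I(g;X_{i+1}\mid X^i,W).$$

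The first terms on the right sum over $i$ to at most $I(W;g\mid X^l)$. This is at most $\frac12td_0$, because $\operatorname{cov}(g\mid X^l)\leqslant\mathbf I$ by (F4).

For the second term, the negative log density of $g$ given $(X^i,W)$ has Hessian at least $\mathbf I+t\Pi$. Conditioning further on $X_{i+1}$ multiplies the density by $p(X_{i+1})$, up to normalisation. By (F4) and (A.3), the term is at most

$$\tfrac12mE\big\|(\mathbf I+t\Pi)^{-1/2}\{\phi(X)-\bar\phi\}\big\|^2.$$

Given $(g,X^l)$, the vector $\bar\phi$ is the mean of $\phi(X)$, so omitting it can only increase the expectation. Finally, $(\mathbf I+t\Pi)^{-1}=\mathbf I-\Pi+(1+t)^{-1}\Pi$. Averaging over $i$ gives (A.6).

#### *Part* (ii): *Upper Bound*

Fix $J>k$ and put $\beta_J=\sum_{j>J}b_j$. For $\mu\in\mathbb R^m$, let $\mathscr T(\mu)$ be the span of all tensors $y_1\otimes\dots\otimes y_j$, $j\leqslant J$, in which at most $k$ factors differ from $\mu$. Its dimension is at most $J2^Jm^k$.

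If $\mu\ne0$, split a cell $x$ into its components parallel and orthogonal to $\mu$, and expand $x^{\otimes j}$. The terms are orthogonal, so (2.4) gives

$$\operatorname{dist}^2\{\phi(x),\mathscr T(\mu)\}\leqslant\Lambda_k(\langle x,\mu\rangle^2/\|\mu\|^2)+\beta_J.\tag{A.7}$$

If $q=0$, take $\mathscr L=\mathscr T(0)$. The squared distance is then exactly $\Lambda_k(0)$.

If $q>0$, fix $0<\eta<q$ and an integer $L\geqslant1/\eta$. Let $\mathscr L$ be the sum of the spaces $\mathscr T(\mu)$, where $\mu$ runs through all averages of $L$ of the vectors $X_1,\dots,X_l$. By Lemma A.1(I) and (F1), we can fix $l$ so that, for large $m$, the following both hold with probability at least $1-\eta$:

- at least $L$ of these vectors have inner product greater than $q-\eta$ with $X$;
- $\langle X_i,X_j\rangle\leqslant q+\eta$ for all $i<j\leqslant l$.

On that event, one of the averages satisfies $\langle X,\mu\rangle\geqslant q-\eta$ and $\|\mu\|^2\leqslant q+2\eta$. By (A.7),

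$$E\operatorname{dist}^2\{\phi(X),\mathscr L\}\leqslant\Lambda_k\Big\{\frac{(q-\eta)^2}{q+2\eta}\Big\}+\beta_J+\eta\xi(1).$$

In both cases $d_0=O(m^k)$, so the last term of (A.6) is $o(m)$ when $n/m^{k-1}\to\infty$. Let $m\to\infty$, and then let $t,J\to\infty$ and $\eta\to0$. This proves assertion (I).

#### *Part* (iii): *A Bound for Arbitrary Subspaces*

The next lemma makes no use of the Gaussian model. Its first step is an energy increment argument, related to the measure decompositions of Eldan [16].

**LEMMA A.2.** *Fix $k\geqslant1$, $q'\in[0,1]$ and $c>0$. For each $m$, let $X$ and $X'$ be independent with a common nonrandom distribution on $\mathscr I$, and suppose that*

$$P(\langle X,X'\rangle>q')\leqslant e^{-cm}.\tag{A.8}$$

*Then, for any nonrandom subspaces $\mathscr L\subset\mathscr H$ of dimension $o(m^{k+1})$,*

$$\liminf_{m\to\infty} E\operatorname{dist}^2\{\phi(X),\mathscr L\}\geqslant\Lambda_k(q').$$

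*Proof.* Fix $J>k$, and $0<\varepsilon<1$ with $\varepsilon^{-2}$ an integer. Constants $C$ depend only on $J$ and $\xi$, and $m$ is large. Put $\tau=c\varepsilon^2/4$ and $M=\lfloor e^{\tau m}\rfloor$.

*Step* 1: *A stable partition.* Let $e_r$ be the maximum of $E\|E(X\mid\mathscr A)\|^2$ over partitions $\mathscr A$ of $\mathscr I$ into at most $M^r$ classes. The $e_r$ are nondecreasing and lie in $[0,1]$. Hence $e_{r+1}-e_r\leqslant\varepsilon^2$ for some $0\leqslant r<\varepsilon^{-2}$. Choose $\mathscr A$ attaining this $e_r$, and put

$$\mu=E(X\mid\mathscr A),\qquad Y=X-\mu.$$

There are at most $e^{cm/4}$ classes, so those of probability below $e^{-cm/3}$ have total probability $o(1)$. On any other class, $\|\mu\|^2$ is the mean of $\langle X,X'\rangle$ given that both vectors lie in the class. By (A.8),

$$P(\|\mu\|^2>q'+e^{-cm/3})\to0.\tag{A.9}$$

Let $w$ be a vector function of $X$, with $\|w\|\leqslant1$, that takes at most $M$ values on each class. Refining $\mathscr A$ by $w$ gives $E\|E(Y\mid\mathscr A,w)\|^2\leqslant e_{r+1}-e_r$. Therefore $E\langle Y,w\rangle\leqslant\varepsilon$. Taking $w=\pm\mu$ with the appropriate sign yields

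$$E|\langle Y,\mu\rangle|\leqslant\varepsilon.\tag{A.10}$$

Now put $\kappa=\tau/(3\log5)$. Suppose $\Pi$ is an orthogonal projection on $\mathbb R^m$ that depends on $X$, has rank at most $\kappa m$, and takes at most $e^{\tau m/3}$ values on each class. The unit sphere of each possible range has a $\frac12$-net with at most $5^{\kappa m}=e^{\tau m/3}$ points. Choose $w$ from this net to maximise $\langle Y,w\rangle$, with $w=0$ if $\Pi=0$. Then $\|\Pi Y\|\leqslant2\langle Y,w\rangle$, and $w$ takes at most $M$ values on each class. Since $\|Y\|\leqslant2$, it follows that

$$E\|\Pi Y\|^2\leqslant4\varepsilon.\tag{A.11}$$

*Step* 2: *Tensor powers of $Y$.* For $1\leqslant i\leqslant J$ we construct a random tensor $T_i$ such that

$$E\|Y^{\otimes i}-T_i\|^2\leqslant C\varepsilon,\qquad E(T_iT_i^*\mid\mathscr A)\leqslant C'm^{-i}\,\mathbf I.\tag{A.12}$$

Here $vv^*$ denotes the operator $z\mapsto\langle v,z\rangle v$. The constant $C'$ may depend on $J$, $c$ and $\varepsilon$, but not on $m$.

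Fix an integer $K\geqslant6J/\tau$, and split the coordinates into $K$ blocks of size at most $2m/K$. Let $Y_a$ equal $Y$ on block $a$ and zero elsewhere. Then $\|Y_a\|^2\leqslant8/K$.

For a word $\mathbf a=a_1\dots a_l$ of block labels, possibly empty, let $\mathscr F_{\mathbf a}$ be generated by $\mathscr A$ and $Y_{a_1},\dots,Y_{a_l}$. For $l<J$ and each label $a$, let $\Pi_{\mathbf aa}$ be the spectral projection of $E(Y_aY_a^*\mid\mathscr F_{\mathbf a})$ onto the eigenvalues exceeding $4/(\kappa m)$.

As $a$ varies, these second moment operators act on orthogonal blocks, and their traces sum to at most 4. Thus $\Pi^{\mathbf a}=\sum_a\Pi_{\mathbf aa}$ is a projection of rank at most $\kappa m$. It takes at most $2^{2Jm/K}\leqslant e^{\tau m/3}$ values on each class, so it satisfies (A.11).

Put $\tilde Y_{\mathbf aa}=Y_a-\Pi_{\mathbf aa}Y_a$, and define

$$T_i=\sum_{a_1,\dots,a_i}\tilde Y_{a_1}\otimes\tilde Y_{a_1a_2}\otimes\dots\otimes\tilde Y_{a_1\dots a_i}.$$

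Replacing factors one at a time writes $Y^{\otimes i}-T_i$ as the sum, over $0\leqslant l<i$, of

$$\sum_{a_1,\dots,a_l}\tilde Y_{a_1}\otimes\dots\otimes\tilde Y_{a_1\dots a_l}\otimes(\Pi^{a_1\dots a_l}Y)\otimes Y^{\otimes(i-l-1)}.$$

Terms with different words are orthogonal. The expected squared norm of this sum is therefore at most $K^l(8/K)^l\cdot4\varepsilon\cdot4^{i-l-1}$, which does not depend on $K$. This proves the first part of (A.12).

For the second part, $\tilde Y_{\mathbf aa}$ is $\mathscr F_{\mathbf aa}$-measurable, and its second moment operator given $\mathscr F_{\mathbf a}$ is at most $4(\kappa m)^{-1}\mathbf I$. Condition successively, starting from the last factor. Each summand of $T_i$ then has second moment operator at most $\{4/(\kappa m)\}^i\,\mathbf I$ given $\mathscr A$. By the Cauchy–Schwarz inequality, that of $T_i$ is at most $K^{2i}$ times this bound.

*Step* 3: *Distance from $\mathscr L$.* Discard all components of degree above $J$ from $\phi$ and from $\mathscr L$. This increases neither the distance nor the dimension. Expand each $(\mu+Y)^{\otimes j}$, and let $\psi$ be the part of $\phi(X)$ made up of terms with more than $k$ factors $Y$. The remaining terms lie in $\mathscr T(\mu)$.

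Let $\Pi_0$ project onto $\mathscr L+\mathscr T(\mu)$. It is $\mathscr A$-measurable, has rank $o(m^{k+1})$ uniformly, and

$$\operatorname{dist}^2\{\phi(X),\mathscr L\}\geqslant\|\psi\|^2-\|\Pi_0\psi\|^2.$$

Each term of $\psi$ has the form $b_j^{1/2}SY^{\otimes i}$ with $k<i\leqslant J$. Here $S$ inserts copies of $\mu$, and so is an $\mathscr A$-measurable linear map of norm at most 1. By (A.12),

$$E\|\Pi_0SY^{\otimes i}\|^2\leqslant2C\varepsilon+2C'm^{-i}\,o(m^{k+1})=2C\varepsilon+o(1).$$

Hence $E\|\Pi_0\psi\|^2\leqslant C\varepsilon+o(1)$.

Since $\|Y\|^2=1-\|\mu\|^2-2\langle Y,\mu\rangle$, the quantity $\|\psi\|^2$ is a fixed polynomial in $\|\mu\|^2$ and $\langle Y,\mu\rangle$. When the second argument is zero, it equals $\sum_{j\leqslant J}b_jP\{\mathrm{Bin}(j,1-\|\mu\|^2)>k\}$. So (A.9) and (A.10) give

$$E\|\psi\|^2\geqslant\Lambda_k(q')-\beta_J-C\varepsilon-o(1).$$

Let $m\to\infty$, then $\varepsilon\to0$, and then $J\to\infty$. ∎

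#### *Part* (iv): *Lower Bound*

Fix $q'\in(\bar q,1)$. By Lemma A.1(II) and Markov's inequality, there is $c>0$ such that $p$ satisfies (A.8) with probability tending to 1. Since $n=o(m^k)$, we can choose integers $n_2$ and $d_0$ with

$$n=o(n_2),\qquad n_2m=o(d_0),\qquad d_0=o(m^{k+1}).$$

Let $\lambda_1\geqslant\lambda_2\geqslant\cdots$ be the eigenvalues of $\Gamma$. Given $p$, apply Lemma A.2 to the span of $\bar\phi$ and the first $d_0$ eigenvectors. The lemma holds for every sequence of distributions and subspaces, so uniformly over $p$ satisfying (A.8),

$$\sum_{i>d_0}\lambda_i\geqslant\Lambda_k(q')-o(1).$$

For $i>d_0$ we have $\lambda_i\leqslant\xi(1)/d_0$, and so $n_2m\lambda_i\to0$ uniformly. Keeping only these eigenvalues in (A.5) gives

$$I(g;X^{n_2})\geqslant\tfrac12n_2m\{\Lambda_k(q')-o(1)\}.$$

By (A.4) with $n_1=n$, we get $\liminf m^{-1}R_n\geqslant\frac12\Lambda_k(q')$. Letting $q'\downarrow\bar q$ proves assertion (II). ∎

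### *Proof of Theorem* 2.2

Let $P_\xi$ denote the marginal law of $X^n$ under (2.1). The mixture prior gives $X^n$ a law that is at least $2^{-i}P_{\xi_i}$. By convexity and the chain rule, for each $i$,

$$n\,MKL(\check p)\leqslant I(g;X^n)+KL(P_\xi\,\|\,P_{\xi_i})+i\log2.$$

Let $b_j'$ be the coefficients of $\xi_i$, and put $\sigma^2=\sum_j(\sqrt{b_j}-\sqrt{b_j'})^2$. Take independent Gaussian fields $H_j$ with covariances $m\langle x,y\rangle^j$, and couple the two models by $H=\sum\sqrt{b_j}H_j$ and $H'=\sum\sqrt{b_j'}H_j$.

Each $H(x)-H'(x)$ has variance $m\sigma^2$, so $E\max|H-H'|\leqslant2m\sigma$. The corresponding log probabilities differ by at most $2\max|H-H'|$. Joint convexity of relative entropy now gives $KL(P_\xi\,\|\,P_{\xi_i})\leqslant4nm\sigma$.

Choose $n_1=o(n)$ with $n_1/m^{k-1}\to\infty$. By (A.4) and Theorem 2.1(I),

$$\limsup m^{-1}MKL(\check p)\leqslant\tfrac12\Lambda_k(q)+4\sigma.$$

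A suitable choice of $i$ makes $\sigma$ arbitrarily small. ∎

### *Proof of Theorem* 3.1

#### *Part* (i): *Entropy Contribution*

Gaussian integration by parts gives $EH(X)=m\{\xi(1)-E\xi(\langle X_1,X_2\rangle)\}$. Therefore, by (F1),

$$-m^{-1}E\log p(X)\to s_0=\mathscr P(\gamma_*)-\xi(1)+\int\xi\,d\zeta.$$

We verify the following version of the Thouless–Anderson–Palmer representation (compare [14]):

$$s_0=Eh\{\tfrac12(1-u_q)\}-\tfrac12\Lambda_1(q).\tag{A.13}$$

First work with a finitely supported approximation to $\zeta$. Itô's formula, applied to (2.2) and its first two $x$-derivatives, gives

$$dE\Phi=\tfrac12\xi''\gamma Eu_t^2\,dt,\qquad dE\Phi_{xx}=-\gamma\,dEu_t^2,\qquad dE(U_tu_t)=\xi''(\gamma Eu_t^2+E\Phi_{xx})\,dt,$$

with $\Phi$ and $\Phi_{xx}$ evaluated at $(t,U_t)$. Since $\Phi_{xx}=1-u_1^2$ at $t=1$, the second identity yields $E\Phi_{xx}=1-\int Eu_{\max(s,t)}^2\,d\zeta(s)$. Also $E(U_0u_0)=b_1E\Phi_{xx}(0,U_0)$.

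Integrate the first and third identities over $[0,q]$ and pass to the limit. By (F3), $Eu_s^2=s$ on $\operatorname{supp}\zeta$, and $\int_0^q\xi''\gamma_*(t-Eu_t^2)\,dt=-\int G\,d\zeta=0$. We obtain

$$E\Phi(q,U_q)=E\Phi(0,U_0)+\tfrac12\int_0^qt\xi''\gamma_*\,dt,\qquad E(U_qu_q)=\xi'(q)-\int s\xi'(s)\,d\zeta(s).$$

By (A.1), $\Phi(q,x)=\log(2\cosh x)+\frac12\{\xi'(1)-\xi'(q)\}$. Moreover, $\int_0^qt\xi''\gamma_*\,dt=\chi(q)-\int\chi\,d\zeta$. Hence

$$\mathscr P(\gamma_*)=E\log(2\cosh U_q)+\int\chi\,d\zeta+\tfrac12\{\xi(1)-\xi'(q)-\chi(q)\}.$$

Substituting $\log(2\cosh U_q)=U_qu_q+h\{\frac12(1-u_q)\}$ proves (A.13).

It follows that $h(\theta_0)-s_0=\frac12\Lambda_1(q)+\Omega$. Since $Eu_q^{2i}\geqslant(Eu_q^2)^i=q^i$, the power series for $h$ gives

$$\Omega=\sum_{i\geqslant1}\frac{Eu_q^{2i}-q^{2i}}{2i(2i-1)}\geqslant\tfrac12q(1-q).$$

#### *Part* (ii): *Kernel Contribution*

It remains to compare $-m^{-1}E\log\hat p(X)$ with $h(\theta_0)$. Put $\rho=m^{-1}\min_jd(X,X_j)$. Lemma A.1(I) gives $\rho\leqslant\theta_0+o_p(1)$. Lemma A.1(II) and a union bound give the reverse inequality, because $\bar q=q$ and $\log n=o(m)$. Thus $\rho\to\theta_0$ in probability.

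For a monotone kernel estimator,

$$\hat p(X)\leqslant\max_jK_j(m\rho)\leqslant\binom m{m\rho}^{-1}\leqslant(m+1)e^{-mh(\rho)}.$$

This proves (I).

For (II), let $\ell(a,\theta)=-a\log\theta-(1-a)\log(1-\theta)$. Comparing the kernel sum with its largest term gives, for all $0<\theta\leqslant\frac12$,

$$0\leqslant-m^{-1}\log\hat p_\theta(X)-\ell(\rho,\theta)\leqslant m^{-1}\log n.\tag{A.14}$$

Let $\bar\rho$ be the average over $j$ of $m^{-1}\min_{i\ne j}d(X_i,X_j)$. By exchangeability, $E|\bar\rho-\theta_0|\to0$. Applying (A.14) to each deleted observation gives

$$\ell(\bar\rho,\hat\theta)\leqslant\ell(\bar\rho,\theta)+m^{-1}\log n\qquad(m^{-1}\leqslant\theta\leqslant\tfrac12).\tag{A.15}$$

Take $\theta=\theta_0$ and use Pinsker's inequality, $\ell(a,\theta)\geqslant h(a)+2(a-\theta)^2$. This shows that $\hat\theta\to\theta_0$ in probability.

Taking $\theta=\frac12$ in (A.15) gives $\bar\rho\log(1/\hat\theta)\leqslant1$ for large $m$. By Lemma A.1(II), $\bar\rho\geqslant\frac12\theta_0$ outside an event of probability at most $n^2e^{-cm}$. On that event we still have $\log(1/\hat\theta)\leqslant\log m$. Hence $\ell(\rho,\hat\theta)$ is uniformly integrable, and its mean tends to $h(\theta_0)$. Together with (A.14), this proves (II). ∎

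### *Proof of Theorem* 4.1

Call a measure on $\mathbb R$ symmetric unimodal if, apart from a possible atom at 0, it has an even density that is nonincreasing on $(0,\infty)$. This property is preserved by convolution with a centred normal law and by weak limits. Probability measures with the property are mixtures of uniform laws on intervals $[-A,A]$, $A\geqslant0$ [15, Chapter 1].

We claim that $\sinh U_t$ is symmetric unimodal for $t\geqslant q$. By (F2), we may take $\gamma$ to be a step distribution function on $[0,q]$. Write the law of $U_t$ as $\exp\{\gamma(t)\Phi(t,x)\}\,w_t(dx)$. The measure $w_0$ is symmetric unimodal.

Where $\gamma=z$ is constant, (A.1) and Girsanov's theorem show that the transition density from $(t,x)$ to $(t',y)$ is a centred normal density in $y-x$, multiplied by $\exp\{z\Phi(t',y)-z\Phi(t,x)\}$. There $w_t$ evolves by normal convolution. At a jump of $\gamma$, it is multiplied by a positive power of $e^{-\Phi(t,x)}$, which is even and nonincreasing in $|x|$. Thus $w_t$ stays symmetric unimodal. For $t\geqslant q$, the law of $U_t$ is proportional to $\cosh x\,w_t(dx)$, and the substitution $y=\sinh x$ proves the claim.

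Let $y$ be uniform on $[-A,A]$, and put $\omega=(1+A^2)^{-1}$ and $M_i=E(1+y^2)^{-i}$. Direct integration gives

$$M_2=\tfrac12\omega+\tfrac12M_1,\qquad M_3=\tfrac14\omega^2+\tfrac34M_2,\qquad M_2\leqslant M_{3/2}=\omega^{1/2}.$$

Hence $M_1\leqslant2M_2$ and $6M_3-4M_2\geqslant\frac32M_2^4+\frac12M_2$.

For $t\geqslant q$ we have $u_t=\tanh U_t$. Put $v_t=1-u_t^2=(1+\sinh^2U_t)^{-1}$ and $D(t)=Ev_t^2\in(0,1]$. Mixing over $A$ and using Jensen's inequality, we find that

$$Ev_t\leqslant2D,\qquad E(6v_t^3-4v_t^2)\geqslant\tfrac32D^4+\tfrac12D>\max(D^2,\tfrac12D).\tag{A.16}$$

On $[q,1]$, $du_t=\xi''(t)^{1/2}v_t\,dB_t$. Itô's formula therefore gives

$$a(t):=\frac d{dt}Eu_t^2=\xi''(t)D(t),\qquad D'(t)=-\xi''(t)E(6v_t^3-4v_t^2).$$

Since $G\geqslant0=G(q)$ and $Eu_q^2=q$, we must have $a(q)\leqslant1$. By (A.16),

$$(1-q)\xi''(q)=\xi''(q)Ev_q\leqslant2a(q)\leqslant2.$$

Now assume (4.1). At any $t>q$ with $a(t)\geqslant1$ we have $\xi''(t)\geqslant1$, and (A.16) gives

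$$a'(t)<D(t)\big[\xi'''(t)-\xi''(t)\max\{a(t),\tfrac12\xi''(t)\}\big]\leqslant0.$$

Suppose $a(t_1)\geqslant1$ for some $t_1>q$. Then the maximum of $a$ on $[q,t_1]$ is attained at a point above $q$, at which $a\geqslant1$ and $a'\geqslant0$. This is a contradiction. Hence $a<1$ on $(q,1]$, and so $Eu_t^2<t$ there. It follows that $G>0$ on $(q,1]$, that is, $\bar q=q$. ∎
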